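# A short proof of the optimal query complexity of inference in quantum kernel methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting with a trained quantum kernel model means estimating a linear combination of $N$ kernel values, with coefficient vector $\alpha$, to additive precision $\varepsilon$. Gil-Fuster, Shin, Jerbi, Eisert and Kramer bounded the query cost of six strategies for this task and showed that the best rate, $\Theta(\lVert\alpha\rVert_1/\varepsilon)$, is optimal. We give a short, self-contained proof of all six upper bounds and of the lower bound. The main step is one trigonometric identity, which yields an exactly unbiased form of quantum amplitude estimation together with its variance. The lower bound compares two nearby rotations. No theorem on amplitude estimation, phase estimation or approximate counting is assumed. The upper bounds come out free of logarithmic factors, and the lower bound holds for every coefficient vector, already on three qubits.

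## 1 Introduction

A quantum kernel model compares inputs through the overlap of their feature states, $k(x,x')=\lvert\langle\phi(x)|\phi(x')\rangle\rvert^2$. Once the model is trained, each prediction requires an estimate of $f_\alpha(x)=\sum_{i=1}^N\alpha_ik(x,x_i)$. Gil-Fuster et al. [2026] organized the algorithms for this *inference* step by two choices: whether the sum is evaluated term by term or all at once, and whether expectation values are obtained by sampling or by quantum amplitude estimation. Their main result is a table of six query bounds, the best being $\mathcal O(\lVert\alpha\rVert_1/\varepsilon)$ (their Theorem 4), together with a matching lower bound (their Theorem D.1).

In this work, we prove both theorems from first principles. We exhibit an observable whose mean is exactly the quantity of interest and whose variance is at most $1/m^2$, on a state prepared with $\mathcal O(m)$ queries (Lemma 1). Sampling and amplitude estimation then differ only in one exponent, and Chebyshev's inequality gives the whole table (Theorem 3). The lower bound follows by applying the triangle inequality to two explicit instances (Theorem 4).

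## 2 Preliminaries

### 2.1 Problem set-up and notation

We work in the model of Gil-Fuster et al. [2026]. Write $\lVert a\rVert_q=(\sum_j|a_j|^q)^{1/q}$ for $q>0$. For $\alpha\neq0$, write $\alpha_i=\lVert\alpha\rVert_1p_is_i$, where $p$ is a probability vector and $s_i\in\{\pm1\}$.

**Definition 1** (Problem set-up). A feature map assigns to each input $x$ an $n$-qubit unitary $U(x)$ made of $G$ gates from a fixed gate set, and $|\phi(x)\rangle=U(x)|0\rangle$. Given training inputs $S=(x_1,\dots,x_N)$, coefficients $\alpha\in\mathbb R^N$, a new input $x$ and $\varepsilon>0$, an algorithm must output, with probability at least $2/3$, a number within $\varepsilon$ of

$$f_\alpha(x)=\sum_{i=1}^N\alpha_i\,\lvert\langle\phi(x)|\phi(x_i)\rangle\rvert^2 .$$

**Definition 2** (Access model). A query is one use of any of the following black boxes, possibly inverted or controlled:

- the single-input oracle $U(x')$, at any input $x'$;
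- the coefficient oracle $W(\alpha)$, with $W(\alpha)|0\rangle=\sum_i\sqrt{p_i}\,|i\rangle|s_i\rangle$ and $Z|s_i\rangle=s_i|s_i\rangle$;
- the training-set oracle $O(S)=\sum_iU(x_i)\otimes|i\rangle\langle i|$.

Classical access to $\alpha$ and its norms is not counted.

### 2.2 Amplitude estimation

It is convenient to estimate the mean of a $\pm1$-valued observable.

**Definition 3** (Encoding). A pair $(V,R)$ *encodes* $\mu\in[-1,1]$ if $V$ is a unitary, $R$ is a known Hermitian unitary, and $\mu=\langle\psi|R|\psi\rangle$ for $|\psi\rangle=V|0\rangle$.

Estimating the probability $\lVert\Pi|\psi\rangle\rVert^2$ of a projector $\Pi$ is the case $R=2\Pi-\mathbb I$.

**Lemma 1** (Unbiased estimators). *Let $(V,R)$ encode $\mu$, let $m\ge1$ be an integer, and let $r\in\{1,2\}$. There is an estimator $\hat\mu$ that makes at most $8m$ calls to $V$ and $V^\dagger$ and satisfies*

$$\mathbb E[\hat\mu]=\mu,\qquad \operatorname{Var}[\hat\mu]\le m^{-r}.$$

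*For $r=1$ (sampling), it only measures separate copies of $V|0\rangle$. For $r=2$ (quantum amplitude estimation), it makes its calls coherently.*

The proof is in Appendix A.

### 2.3 Related work

The proof of Gil-Fuster et al. [2026] imports three results:

- Their best upper bound uses amplitude estimation [Brassard et al., 2002; Aaronson and Rall, 2020].
- Their coherent term-by-term bounds use the nearly unbiased estimator of Cornelissen and Hamoudi [2023]. This requires tracking a bias and a variance floor, inflating the budgets, and truncating a random running time.
- Their lower bound is a five-step reduction from the counting bound of Nayak and Wu [1999], which rests on the polynomial method.

We use none of the three. We do keep their idea of loading the whole sum into one expectation value, and their budget allocations, for which they credit Rubin et al. [2018] in part.

The results closest to Lemma 1 are the exactly unbiased estimators of van Apeldoorn et al. [2023, Section 6.2] and Ambainis et al. [2026]. These combine several runs of phase estimation, and the device of cancelling the bias with a known scale factor comes from the former. Gil-Fuster et al. note that the latter estimator would simplify their term-by-term analysis. It would also remove their logarithms, but that route still rests on the analysis of phase estimation and of its post-processing.

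Our estimator uses the Grover iterate as in Brassard et al. [2002], and a clock with nearest-neighbor hopping in the spirit of Feynman [1986]. Sine-shaped clock states are standard in metrology [Bužek et al., 1999]. Lu and Lin [2023] and Koizumi et al. [2025] use them for amplitude estimation with a Fourier read-out. What we add is to measure the hopping operator itself, so that one identity gives both mean and variance and no outcome distribution has to be computed. We are not aware of an earlier use of this identity.

Lemma 2 is a weighted swap test [Buhrman et al., 2001]. The lower bound uses the hybrid argument of Bennett et al. [1997], whose application to two nearby rotations is well known; see, e.g., Ambainis et al. [2026, Corollary 2]. For a single kernel value, the rate $\Omega(1/\varepsilon)$ also appears in Wang [2024].

## 3 Results

We encode the quantities to be estimated in Section 3.1 and state the six upper bounds in Section 3.2. Section 3.3 comments on gate counts, and Section 3.4 gives the lower bound.

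### 3.1 An all-at-once observable

**Lemma 2** (Encodings). *Each kernel value $k(x,x_i)$, and also the normalized sum $f_\alpha(x)/\lVert\alpha\rVert_1$, is encoded by a pair $(V,R)$ in which $V$ makes at most three queries.*

*Proof.* Two queries prepare $|\phi(x)\rangle|\phi(x_i)\rangle$, on which $R=\mathrm{SWAP}$ has mean $k(x,x_i)$. One query each to $U(x)$, $W(\alpha)$ and $O(S)$ prepares

$$\sum_{i=1}^N\sqrt{p_i}\,|\phi(x)\rangle|\phi(x_i)\rangle|i\rangle|s_i\rangle .$$

Since the states $|i\rangle$ are orthonormal, $R=\mathrm{SWAP}\otimes\mathbb I\otimes Z$ has mean $\sum_ip_is_ik(x,x_i)=f_\alpha(x)/\lVert\alpha\rVert_1$ on this state. ∎

### 3.2 Unified algorithm and runtime complexity

A *list-and-sum* strategy applies Lemma 1 to each kernel value. Its budgets are either all equal (*fixed*) or chosen according to $\alpha$ (*adaptive*). The *all-at-once* strategy applies Lemma 1 once, to the whole sum.

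**Theorem 3** (Query complexity of inference). *The task of Definition 1 can be solved with the following worst-case numbers of queries.*

| Strategy | Sampling ($r=1$) | Quantum amplitude estimation ($r=2$) |
|---|---|---|
| list-and-sum, fixed | $\mathcal O(N+N\lVert\alpha\rVert_2^2/\varepsilon^2)$ | $\mathcal O(N+N\lVert\alpha\rVert_2/\varepsilon)$ |
| list-and-sum, adaptive | $\mathcal O(N+\lVert\alpha\rVert_1^2/\varepsilon^2)$ | $\mathcal O(N+\lVert\alpha\rVert_{2/3}/\varepsilon)$ |
| all-at-once | $\mathcal O(\lVert\alpha\rVert_1^2/\varepsilon^2)$ | $\mathcal O(\lVert\alpha\rVert_1/\varepsilon)$ |

*Proof sketch.* Choose budgets that bring the total variance down to $\varepsilon^2/3$, and apply Chebyshev's inequality. Appendix B gives the full proof.

The additive $N$ comes from rounding the budgets up. Gil-Fuster et al. state their list-and-sum bounds in the regime where the unrounded total budget is at least $N$, and there this term is absorbed. Theorem 3 therefore implies their Theorem 4, with both of its $\tilde{\mathcal O}$ entries improved to $\mathcal O$.

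### 3.3 Resource estimates

The proofs concern queries only, but the coherent estimator is also cheap in gates. Round $m$ up to a power of two and put $L=4m$. The observable in Appendix A is diagonalized by the type-I discrete sine transform $\sqrt{2/L}\,(\sin(\pi jt/L))_{j,t=1}^{L-1}$, whose first column is the initial clock state. This transform can be realized with $\mathcal O(\log^2L)$ one- and two-qubit gates [Klappenecker and Rötteler, 2001, Theorem 1].

Controlling on the binary digits of the clock takes $L-1$ singly controlled Grover iterates. Besides its queries, each iterate uses $\mathcal O(n)$ gates for list-and-sum and $\mathcal O(n+\log N)$ gates for all-at-once. Under the oracle gate costs of Gil-Fuster et al. and their assumption $n\in\mathcal O(G)$, the queries thus dominate the runtime, and their gate counts carry over. Our circuits are wider than theirs by a second data register and a clock of $\log_2L$ qubits.

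### 3.4 Matching lower bound

**Theorem 4** (Query lower bound). *Let $n\ge3$, let $x,x_1,\dots,x_N$ be distinct inputs, and let $\alpha\in\mathbb R^N$ satisfy $\lVert\alpha\rVert_1\ge6\varepsilon>0$. There are two $n$-qubit feature maps, with equal gate counts over $\{\mathbb I,X,H,\mathrm{Toffoli}\}$, such that any algorithm solving the task of Definition 1 on both makes at least*

$$\frac{\lVert\alpha\rVert_1}{24\,\varepsilon}$$

*queries to $U(x)$, counting inverse and controlled calls. This holds even if all other queries are free.*

*Proof sketch.* Two rotations at distance $\mathcal O(\varepsilon/\lVert\alpha\rVert_1)$ give predictions more than $2\varepsilon$ apart. Each query separates the corresponding two runs of the algorithm by at most that distance. Appendix C gives the full proof.

Theorem D.1 of Gil-Fuster et al. assumes $64\le\lVert\alpha\rVert_1/\varepsilon\le2^{n-1}$, which forces $n\ge7$. It therefore follows from the case $N=1$ of Theorem 4.

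## 4 Discussion

We have derived the query complexity of kernel inference from one identity, Chebyshev's inequality and the triangle inequality. The argument also settles two points that Gil-Fuster et al. left open. With the training-set oracle counted as one query, $\Theta(\lVert\alpha\rVert_1/\varepsilon)$ is the worst-case rate for each individual $\alpha$ with $\lVert\alpha\rVert_1\ge6\varepsilon$. This rate also persists at fixed $n\ge3$ as $\varepsilon\to0$, although the gate count of the hard instances must then grow. As in their work, the lower bound is about black-box queries and does not constrain algorithms that exploit a known circuit for the feature map.

# Supplementary Material

## A Amplitude estimation toolbox

*Proof of Lemma 1.* For $r=1$, measure $R$ on $m$ copies of $|\psi\rangle$ and average the $\pm1$ outcomes.

For $r=2$, consider the Grover iterate

$$Q=(2|\psi\rangle\langle\psi|-\mathbb I)R=V(2|0\rangle\langle0|-\mathbb I)V^\dagger R .$$

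It satisfies $Q|\psi\rangle=2\mu|\psi\rangle-R|\psi\rangle$ and $Q^{-1}|\psi\rangle=R|\psi\rangle$. With $|w\rangle=(\mu\mathbb I-R)|\psi\rangle$, we therefore have

$$Q^{\pm1}|\psi\rangle=\mu|\psi\rangle\pm|w\rangle,\qquad\langle\psi|w\rangle=0,\qquad\langle w|w\rangle=1-\mu^2. \tag{A.1}$$

Put $L=4m$, $\theta=\pi/L$, $g_t=\sqrt{2/L}\,\sin t\theta$ and $h_t=\sqrt{2/L}\,\cos t\theta$. Then $g_0=g_L=0$. The addition formula and $\sum_{t=0}^{L-1}\cos2t\theta=0$ give

$$g_{t\pm1}=g_t\cos\theta\pm h_t\sin\theta,\qquad\sum_{t=1}^{L-1}g_t^2=1,\qquad\sum_{t=1}^{L-1}h_t^2=1-\frac2L. \tag{A.2}$$

*The estimator.* Take a clock register with basis $|1\rangle,\dots,|L-1\rangle$, and define

$$|\Psi\rangle=\sum_{t=1}^{L-1}g_t\,|t\rangle\otimes Q^t|\psi\rangle,\qquad J=\frac1{2\cos\theta}\sum_{t=1}^{L-2}\bigl(|t\rangle\langle t+1|+|t+1\rangle\langle t|\bigr)\otimes\mathbb I .$$

Preparing $|\Psi\rangle$ takes one call to $V$ and $L-1$ controlled applications of $Q$, hence fewer than $8m$ calls to $V$ and $V^\dagger$. Let $\hat\mu$ be the outcome of measuring $J$ on $|\Psi\rangle$. This measurement needs no queries.

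*Its mean and variance.* By (A.1) and (A.2), the component of $J|\Psi\rangle$ at clock value $t$ is

$$Q^t\,\frac{g_{t+1}\bigl(\mu|\psi\rangle+|w\rangle\bigr)+g_{t-1}\bigl(\mu|\psi\rangle-|w\rangle\bigr)}{2\cos\theta}=Q^t\bigl(\mu g_t|\psi\rangle+h_t\tan\theta\,|w\rangle\bigr).$$

This also holds at $t=1$ and $t=L-1$, because $g_0=g_L=0$. Summing over $t$ gives the identity

$$J|\Psi\rangle=\mu|\Psi\rangle+\tan\theta\sum_{t=1}^{L-1}h_t\,|t\rangle\otimes Q^t|w\rangle. \tag{A.3}$$

The last sum is orthogonal to $|\Psi\rangle$, since $Q$ is unitary and $\langle\psi|w\rangle=0$. Hence $\mathbb E[\hat\mu]=\langle\Psi|J|\Psi\rangle=\mu$, and

$$\operatorname{Var}[\hat\mu]=\bigl\lVert(J-\mu\mathbb I)|\Psi\rangle\bigr\rVert^2=\Bigl(1-\frac2L\Bigr)(1-\mu^2)\tan^2\frac{\pi}{4m}\le\frac1{m^2}.$$

The last step uses convexity of the tangent on $[0,\pi/4]$, which gives $\tan\frac{\pi}{4m}\le\frac1m\tan\frac\pi4$. ∎

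## B The six algorithms

*Proof of Theorem 3.* If $\lVert\alpha\rVert_1\le\varepsilon$, output $0$. Otherwise, Lemma 2 lets us write $f_\alpha(x)=\sum_{j=1}^Ka_j\mu_j$, with each $\mu_j$ encoded using at most three queries. For list-and-sum, $a$ lists the $K\le N$ nonzero entries of $\alpha$. For all-at-once, $K=1$ and $a_1=\lVert\alpha\rVert_1$.

Estimate the $\mu_j$ independently by Lemma 1, with budgets $m_j$, and output $\sum_ja_j\hat\mu_j$. This takes at most $24\sum_jm_j$ queries. The output is unbiased and has variance at most $\sum_ja_j^2m_j^{-r}$. By Chebyshev's inequality, it is $\varepsilon$-accurate with probability at least $2/3$ whenever

$$\sum_{j=1}^Ka_j^2\,m_j^{-r}\le\frac{\varepsilon^2}{3}. \tag{B.1}$$

*Fixed budget.* The choice $m_j=\lceil(3\lVert a\rVert_2^2/\varepsilon^2)^{1/r}\rceil$ satisfies (B.1), and

$$\sum_jm_j\le K+K\bigl(3\lVert a\rVert_2^2/\varepsilon^2\bigr)^{1/r}.$$

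This gives the first row. With $K=1$ and $a_1=\lVert\alpha\rVert_1>\varepsilon$, it also gives the third row.

*Adaptive budget.* Put $q=2/(r+1)$ and $m_j=\lceil|a_j|^q(3\lVert a\rVert_q^q/\varepsilon^2)^{1/r}\rceil$. Since $2-qr=q$, the $j$-th term of (B.1) is at most $\frac{\varepsilon^2}{3}|a_j|^q/\lVert a\rVert_q^q$, so (B.1) holds. Moreover,

$$\sum_jm_j\le K+\lVert a\rVert_q^q\bigl(3\lVert a\rVert_q^q/\varepsilon^2\bigr)^{1/r}=K+\bigl(3\lVert a\rVert_q^2/\varepsilon^2\bigr)^{1/r}.$$

This is the second row, as $q=1$ for $r=1$ and $q=2/3$ for $r=2$. ∎

## C Matching lower bound: proof

*Proof of Theorem 4.* We use three qubits and leave any others idle.

*Step 1: Two instances.* Of the two sets $\{i:\alpha_i>0\}$ and $\{i:\alpha_i<0\}$, let $I$ be one for which $A=\sum_{i\in I}\alpha_i$ satisfies $|A|\ge\lVert\alpha\rVert_1/2$. Let $B_\varphi$ rotate the plane spanned by $|000\rangle$ and $|{+}{+}{+}\rangle$ by the angle $\varphi$, and fix its orthogonal complement.

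Set $U(x)=B_\varphi$. For $i\notin I$, let $U(x_i)=X\otimes HX\otimes\mathbb I$, which prepares the state $|1\rangle|-\rangle|0\rangle$, orthogonal to that plane. At all other inputs, let $U=\mathbb I$. Then $f_\alpha(x)=A\cos^2\varphi$, and $U(x)$ is the only oracle that depends on $\varphi$.

Let $\delta=4\varepsilon/\lVert\alpha\rVert_1<\pi/4$ and $\varphi_\pm=\pi/4\pm\delta$. We have $\cos^2\varphi_--\cos^2\varphi_+=\sin2\delta>\delta$ and $\lVert B_{\varphi_+}-B_{\varphi_-}\rVert=2\sin\delta$ in operator norm. Therefore

$$\bigl|A\cos^2\varphi_+-A\cos^2\varphi_-\bigr|>2\varepsilon,\qquad\lVert B_{\varphi_+}-B_{\varphi_-}\rVert<2\delta. \tag{C.1}$$

*Step 2: The gate set.* The reflections $\mathbb I-2|000\rangle\langle000|$ and $\mathbb I-2|{+}{+}{+}\rangle\langle{+}{+}{+}|$ are Toffoli gates conjugated by $X$ and $H$ gates. Their product is a rotation $B_\gamma$ with $\cos\gamma=2\cdot\frac18-1=-\frac34$. Since $e^{\mathrm i\gamma}+e^{-\mathrm i\gamma}=-3/2$ is not an algebraic integer, $e^{\mathrm i\gamma}$ is not a root of unity. The positive multiples of $\gamma$ are thus dense modulo $2\pi$.

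The inequalities (C.1) are strict, so they survive when we move $\varphi_\pm$ to sufficiently close multiples of $\gamma$. Both feature maps are then exact circuits over the stated gate set. We pad all circuits with identity gates to a common length $G$.

*Step 3: The hybrid argument.* Suppose an algorithm solves both instances with at most $T$ queries to $U(x)$, and defer its measurements to the end. Taking inverses or adding controls does not change the operator distance in (C.1). Replacing the queries one at a time, the triangle inequality shows that the two final states satisfy $\lVert u_+-u_-\rVert\le2\delta T$.

By (C.1), the event that the output is within $\varepsilon$ of $A\cos^2\varphi_+$ has probability at least $2/3$ on $u_+$ and at most $1/3$ on $u_-$. This difference is at most the trace distance of the two states, so

$$\frac13\le\sqrt{1-|\langle u_+|u_-\rangle|^2}\le\lVert u_+-u_-\rVert\le2\delta T .$$

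Hence $T\ge1/(6\delta)=\lVert\alpha\rVert_1/(24\varepsilon)$. ∎

For any success probability $1/2+\eta$, the same argument gives $T\ge\eta\lVert\alpha\rVert_1/(4\varepsilon)$.
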